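# Optimal Query Complexity of Non-smooth Non-log-concave Sampling in Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of queries needed to sample from a law whose Fisher information relative to $p\propto e^{-U}$ is at most $\varepsilon^2$, when the potential $U$ is only $G$-Lipschitz and the initial Kullback–Leibler divergence is at most $K$. Earlier guarantees for this task require a continuous gradient and grow with the dimension. We prove that the complexity is $\Theta(G^2K/\varepsilon^2)$, with universal constants, whenever $\varepsilon/G$ is small and $4\le K\le\exp((G/\varepsilon)^{1/8})$. For larger $K$, this rate is tight for value queries up to a power of $\log K$.

The upper bound holds in every dimension and uses only function values. At the cost of one logarithmic factor, values of single randomly drawn losses suffice. The sharp lower bound holds in polylogarithmic dimension, even if each query reveals $U$ on a whole neighbourhood. We also obtain the optimal complexity of non-smooth sampling under a Poincaré inequality.

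## 1 Introduction and main result

Balasubramanian et al. [1] call a law $q$ an $\varepsilon$-stationary point for the target $p\propto e^{-U}$ if
$$
\mathsf{FI}(q\|p):=\mathbb E_q\Big|\nabla\log\frac qp\Big|^2\le\varepsilon^2 .
$$
This relative Fisher information is the squared norm of the Wasserstein gradient of the Kullback–Leibler (KL) divergence. It measures local mixing, and it can be made small without convexity or isoperimetry. Throughout, an algorithm may draw freely from an initial law $q_0$ with $\mathsf{KL}(q_0\|p)\le K$.

For potentials with an $L$-Lipschitz gradient, averaged Langevin Monte Carlo needs $O(L^2dK/\varepsilon^4)$ queries [1]. The proximal sampler improves this to $\widetilde O(L\sqrt d\,K/\varepsilon^2)$ [3], and the dimension factor was reduced further in [4]. A zeroth-order method for smooth potentials is analysed in [5]. Chewi, Gerber, Lee and Lu [2] proved the lower bound $(L/\varepsilon^2)^{1-o(1)}$ for $K=1$, and left the dependence on $K$ at small $\varepsilon$ open.

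These results do not cover non-smooth potentials. For a Hölder gradient of exponent $s>0$, the bound in [1, Corollary 9] is proportional to $Kd^{(2+s-2s^2)/s}\varepsilon^{-2(1+s)/s}$, and both exponents diverge as $s\to0$. In optimization the endpoint is intractable: getting near an approximately stationary point of a Lipschitz function requires exponentially many queries in the dimension [6]. We show that sampling behaves differently, and we find its optimal rate.

Our first algorithm allows $U(x)=\mathbb E_\zeta U(x;\zeta)$, where every loss $U(\cdot\,;\zeta)$ is $G$-Lipschitz. A deterministic potential is a special case. Write $\operatorname{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$.

> **Algorithm 1** (Proximal sampler with clipped comparisons)
>
> **Require:** initial law $q_0$, step size $\eta$, horizon $N$.
>
> 1. Draw $X_0\sim q_0$, and draw $N'$ uniformly from $\{1,\dots,N\}$.
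> 2. For $i=1,\dots,N'$, draw $Y_i\sim\mathcal N(X_{i-1},\eta I)$ and repeat the following trial until it accepts.
>    - Draw $J\sim\mathrm{Poisson}(2)$. Independently draw $X,X_1',\dots,X_J'\sim\mathcal N(Y_i,\eta I)$ and $\zeta_1,\dots,\zeta_J$.
>    - Accept $X_i:=X$ with probability $\prod_{j=1}^J\frac12\big(1+\operatorname{clip}(U(X_j';\zeta_j)-U(X;\zeta_j))\big)$.
> 3. Return $X_{N'}$.

The ingredients of Algorithm 1 are known. The outer loop is the proximal sampler [7], the comparisons of losses come from Gopi, Lee and Liu [8], and the clipped Poisson product is used by Chen et al. [9]. The analysis in Fisher information is what differs. Chewi and Wibisono [3] treat an inexact inner loop by adding Gaussian noise, which uses smoothness and a Rényi bound on $q_0$. Lemma 3.1 below needs neither.

Set $H:=G^2/\varepsilon^2$. The letters $c,C$ denote positive universal constants.

**Theorem 1.1.** *Let $U$ be $G$-Lipschitz on $\mathbb R^d$, let $K\ge1$, and let $0<\varepsilon\le G$.*

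*(i) Take $\Lambda=8\log(200H)$, $\eta=1/(\Lambda G^2)$ and $N=\lceil8\Lambda HK\rceil$. Then the output law of Algorithm 1 is $\varepsilon$-stationary, and the expected number of loss evaluations is at most $11N$.*

*(ii) With exact values of $U$, an $\varepsilon$-stationary law can be sampled using at most $CHK$ evaluations in expectation.*

Part (ii) combines the descent inequality for the ideal proximal sampler [3, Lemma 1], in a form without smoothness, with the recent exact sampler of [10]. Our main result is that this rate is optimal. A *neighbourhood query* at $x$ returns the restriction of $U$ to the cube $x+[-1/G,1/G]^d$. It therefore reveals the value, the generalized gradient and every derivative that exists at $x$.

**Theorem 1.2.** *Let $\varepsilon\le cG$. Consider a randomized algorithm whose output law is $\varepsilon$-stationary for every $G$-Lipschitz potential on $\mathbb R^d$ and every $q_0$ with $\mathsf{KL}(q_0\|p)\le K$.*

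*(i) If $4\le K\le\exp((G/\varepsilon)^{1/8})$ and $d\ge C\log K\,\log(KG/\varepsilon)$, then on some instance its expected number of queries is at least*
$$
c\,\frac{G^2K}{\varepsilon^2},
$$
*even if it uses neighbourhood queries.*

*(ii) If $K>\exp((G/\varepsilon)^{1/8})$, $d\ge K$, and the algorithm uses value queries, then on some instance their expected number is at least $cK\ge cHK/\log^{16}K$.*

The hard instances in part (i) have a controlled Poincaré constant $C_P(p)$. This gives a second optimal rate.

**Theorem 1.3.** *Let $\kappa\ge C$ and $4\le K\le\exp(\kappa^{1/16})$. Over all dimensions and all instances as above with $G^2C_P(p)\le\kappa$, the minimax expected number of queries for sampling within total variation distance $1/20$ of $p$ is $\Theta(\kappa K)$. This holds for value queries and for neighbourhood queries.*

We do not know whether the logarithmic factors in Theorem 1.1(i) and Theorem 1.2(ii) can be removed.

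Section 2 fixes the model and states the results that we quote. Section 3 proves the upper bounds, and Section 4 constructs the hard instances. Further related work is in Appendix A. Two supporting estimates and the proof of Theorem 1.2(ii) are in Appendices B and C.

## 2 Preliminaries

### 2.1 Notation and query model

- *(Norms and densities).* We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Lipschitz constants are Euclidean unless stated otherwise. We identify laws with their densities and always assume $\int e^{-U}<\infty$.

- *(Fisher information).* Precisely, $\mathsf{FI}(q\|p)=4\int|\nabla\sqrt{q/p}|^2p$ if $\sqrt{q/p}\in W^{1,2}_{\rm loc}$, and it is infinite otherwise. It is convex in $q$.

- *(Poincaré constant).* $C_P(p)$ is the least constant such that $\operatorname{Var}_pg\le C_P(p)\int|\nabla g|^2p$ for $g\in C_c^\infty$. By cutoff and mollification, the inequality extends to $L^2(p)\cap W^{1,2}_{\rm loc}$.

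- *(Algorithms).* An algorithm knows the parameters, chooses its queries adaptively and returns one point. It is not given the normalizing constant. Only queries are counted.

- *(Scaling).* Replacing $U$ by $U(t\,\cdot)$ multiplies $G$, $\sqrt{\mathsf{FI}}$ and $C_P^{-1/2}$ by $t$. It preserves KL divergence, total variation and both types of query.

### 2.2 Quoted results

The first two facts can be found in [11].

**(F1)** If $V$ is $G$-Lipschitz and $X\sim\mathcal N(y,\eta I)$, then $\mathbb Ee^{t(V(X)-\mathbb EV(X))}\le e^{t^2\eta G^2/2}$ for all $t\in\mathbb R$.

**(F2)** A product of Laplace densities $\frac1{2\sigma_j}e^{-|x_j-c_j|/\sigma_j}$ has Poincaré constant at most $4\max_j\sigma_j^2$.

**(F3)** We have $\mathsf{TV}(q,p)^2\le C_P(p)\,\mathsf{FI}(q\|p)/4$; compare [12]. Indeed, for $g=\sqrt{q/p}$, Le Cam's inequality gives $\mathsf{TV}^2\le1-(\int gp)^2=\operatorname{Var}_pg$.

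**(F4)** [10, Theorem 1] There is an algorithm which, for every $d$ and every $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$, samples exactly from the density proportional to $e^{f(x)-|x|^2/2}$. Its expected number of evaluations of $f$ is bounded by a universal constant.

We use (F4) only to remove the factor $\Lambda$ from the upper bounds.

## 3 Descent in Fisher information without smoothness

### 3.1 An inexact proximal step

Let $\varphi$ be the density of $\mathcal N(0,\eta I)$, and set
$$
R_y(x):=\frac{p(x)\varphi(y-x)}{(p*\varphi)(y)} .
$$

**Lemma 3.1.** *Let $\widetilde R_y=r(\cdot,y)R_y$ be a Markov kernel such that, for every $y$, the function $\log r(\cdot,y)$ is $G$-Lipschitz and*
$$
\mathsf{KL}(\widetilde R_y\|R_y)\le\delta_1,\qquad \mathsf{FI}(\widetilde R_y\|R_y)\le\delta_2 .
$$
*Let $\mathsf{KL}(q\|p)<\infty$ and $q_+:=\int(q*\varphi)(y)\widetilde R_y\,dy$. Then $\mathsf{KL}(q_+\|p)<\infty$ and*
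$$
\mathsf{FI}(q_+\|p)\le\frac4\eta\big(\mathsf{KL}(q\|p)-\mathsf{KL}(q_+\|p)+\delta_1\big)+2\delta_2. \tag{3.1}
$$

*Proof.* Let $Y\sim q*\varphi$ and $X\sim\widetilde R_Y$. With $g=(q*\varphi)/(p*\varphi)$, we have
$$
\frac{q_+}{p}(x)=\int g(y)r(x,y)\varphi(y-x)\,dy .
$$
The function $\log(\widetilde R_y/\varphi(\cdot-y))$ is $2G$-Lipschitz. Hence $\widetilde R_y(x)\le C_{d,G,\eta}\,e^{2G|x-y|}\varphi(x-y)$, so $\widetilde R_y$ and its weak gradient are bounded uniformly in $y$. Thus $q_+/p$ is positive and locally Lipschitz, and we may differentiate under the integral:
$$
\nabla\log\frac{q_+}{p}(X)=\mathbb E\Big[\frac{Y-X}{\eta}+\nabla_x\log r(X,Y)\,\Big|\,X\Big]. \tag{3.2}
$$

Let $\mathcal D(x)$ be the KL divergence of the law of $Y$ given $X=x$ from $\mathcal N(x,\eta I)$. The Donsker–Varadhan inequality for linear functions gives
$$
|\mathbb E[Y-X\mid X]|^2\le2\eta\,\mathcal D(X).
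$$
Apply the chain rule, in both orders, to the divergence of the law of $(X,Y)$ from $p(x)\varphi(y-x)$. Together with data processing, this gives
$$
\mathsf{KL}(q_+\|p)+\mathbb E\mathcal D(X)=\mathsf{KL}(q*\varphi\|p*\varphi)+\mathbb E\,\mathsf{KL}(\widetilde R_Y\|R_Y)\le\mathsf{KL}(q\|p)+\delta_1 .
$$
Finally, $\mathbb E|\nabla_x\log r(X,Y)|^2\le\delta_2$. Squaring (3.2) and taking expectations proves (3.1). ∎

Suppose that $N$ such steps are run from $q_0$, and let $\bar q$ be the law of a uniformly chosen iterate. Telescoping and convexity give
$$
\mathsf{FI}(\bar q\|p)\le\frac{4K}{\eta N}+\frac{4\delta_1}\eta+2\delta_2. \tag{3.3}
$$

### 3.2 Proof of Theorem 1.1

**Step 1:** We identify the kernel of Algorithm 1. Fix $y$, let $X,X'\sim\mathcal N(y,\eta I)$ and $\zeta$ be independent, and put $\Delta=U(X';\zeta)-U(X;\zeta)$. Define
$$
\gamma(x):=\mathbb E[\operatorname{clip}\Delta\mid X=x],\qquad b(x):=\mathbb E[\operatorname{clip}\Delta-\Delta\mid X=x].
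$$
By the Poisson generating function, a proposal $x$ is accepted with probability $e^{\gamma(x)-1}$. Since $\Delta$ is symmetric, $\mathbb Ee^{\gamma(X)}\ge e^{\mathbb E\gamma(X)}=1$. A trial therefore succeeds with probability at least $1/e$, and the accepted point has density
$$
\widetilde R_y(x)=\frac{e^{\gamma(x)}\varphi(x-y)}{\mathbb Ee^{\gamma(X)}}\le e\,\varphi(x-y). \tag{3.4}
$$
The function $\gamma+U-b$ is constant, so $r(\cdot,y)\propto e^{b}$. A trial uses four evaluations on average. By Wald's identity, an iteration uses at most $4e<11$ on average.

**Step 2:** We bound the two errors. By (F1), $\mathbb Ee^{t\Delta}\le e^{t^2/\Lambda}$. Taking $t=\Lambda/2\ge1$, we obtain
$$
\max\Big\{\mathbb P(|\Delta|>1),\ \mathbb E\big[e^{(|\Delta|-1)_+}-1\big]\Big\}\le\mathbb Ee^{t(|\Delta|-1)}\le2e^{-\Lambda/4}. \tag{3.5}
$$
Set $\delta=2e^{1-\Lambda/4}$. The map $t\mapsto\operatorname{clip}t-t$ is $1$-Lipschitz and vanishes on $[-1,1]$. Hence $|\nabla b(x)|\le G\,\mathbb P(|\Delta|>1\mid X=x)$ almost everywhere. By (3.4) and (3.5),
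$$
\mathsf{FI}(\widetilde R_y\|R_y)=\mathbb E_{\widetilde R_y}|\nabla b|^2\le G^2\delta .
$$
Using $\log t\le t-1$, then (3.4), and then Jensen's inequality with (3.5), we get
$$
\mathsf{KL}(\widetilde R_y\|R_y)=\mathbb E_{\widetilde R_y}b+\log\mathbb E_{\widetilde R_y}e^{-b}
\le\mathbb E_{\widetilde R_y}[b+e^{-b}-1]\le e\,\mathbb E\big[e^{|b(X)|}-1\big]\le\delta .
$$

**Step 3:** By (3.3) and the inequality $\Lambda e^{-\Lambda/8}\le8/e$,
$$
\frac{\mathsf{FI}(\bar q\|p)}{G^2}\le\frac{4\Lambda K}{N}+6\Lambda\delta\le\frac1{2H}+96e^{-\Lambda/8}\le\frac1H .
$$
This proves part (i).

For part (ii), take $\eta=G^{-2}$. The function $x\mapsto-U(y+\sqrt\eta\,x)$ is $1$-Lipschitz, so (F4) samples $R_y$ exactly at constant expected cost. Apply (3.3) with $\delta_1=\delta_2=0$ and $N=\lceil4HK\rceil$. ∎

## 4 The lower bound

### 4.1 Proof overview

The target is close to a mixture arranged along a chain of about $K$ *rooms*, whose masses grow geometrically. Every second room is entered through a hidden *door* of unit size in a three-dimensional region of volume $T$. An algorithm needs about $T$ queries to find a door. In three dimensions a diffusion finds it in time of the same order, so the Poincaré constant is $O(T)$. By (F3), a law with Fisher information at most $c/T$ must then put mass at the end of the chain.

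A single hidden bump was used in [2], and chains of secrets are standard in optimization lower bounds [13]. The obstacle here is the bounded slope. The last room lies at depth about $K$, so its walls have width of order $K$, and they must not reveal its position. We therefore give the rooms random addresses on all dyadic scales, indexed as in a Fenwick tree [14]. At a point chosen without knowing its address, a room is dominated by an earlier room. Dominated terms can be deleted at the price of a factor $2$ in the density.

Fix an integer $n\ge1$ and a number $T$ larger than a suitable universal constant. Set
$$
m=\lceil400(n+\log T)\rceil,\qquad D=nm,\qquad M=2^n-1,\qquad \ell=T^{1/3},
$$
and assume that
$$
(2D)^7\le T. \tag{4.1}
$$

### 4.2 Constructing the reference mixture

Write $x=(z,w)\in\mathbb R^D\times\mathbb R^3$. For $0\le i<n$, *block* $i$ consists of the coordinates $im+1,\dots,(i+1)m$ of $z$.

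**Factors.** On $\mathbb R$, let $\lambda_0(t)=\frac12e^{-|t|}$, and let $\lambda_b(t)=50e^{-100|t-b|}$ for nonzero integers $b$. For $a\in\mathbb Z^D$ and $\omega\in[0,\ell]^3$, define the probability densities
$$
\mu_a(z)=\prod_{j=1}^Dj^{-2}\lambda_{a_j}(z_j/j^2),\qquad u(w)=\frac{e^{-|w|_1/\ell}}{8T},\qquad \nu_\omega(w)=\frac{e^{-|w-\omega|_1}}8 .
$$
The triangle inequality, with $\log100<5$ and $\ell\ge2$, gives
$$
\frac{\lambda_b(t)}{\lambda_0(t)}\le\exp\big(|b|(6-100\cdot\mathbf 1\{bt\le0\})\big),\qquad
\frac{\nu_\omega(w)}{T\,u(w)}\le e^{3-|w-\omega|_1/2}. \tag{4.2}
$$

**Addresses.** For $1\le k\le M$, the *secret* $\sigma_k=(v_k,\omega_k)$ is uniform on $\{\pm1\}^m\times[0,\ell]^3$, independently over $k$. The *level* $i(k)$ is the largest $i$ such that $2^i$ divides $k$. Put $k^-:=k-2^{i(k)}$.

Let $a^0=0$. Obtain $a^k$ from $a^{k^-}$ by writing $2^{i(k)}v_k$ into block $i(k)$. The binary expansions of $k^-$ and $k-1$ show that:

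- blocks $0,\dots,i(k)$ of $a^{k^-}$ vanish;
- $a^{k-1}$ agrees with $a^{k^-}$ in all blocks $i\ge i(k)$;
- for $i<i(k)$, the entries of block $i$ of $a^{k-1}$ are $\pm2^i$.

**Components.** We list densities $\pi_0,\dots,\pi_S$, grouped into stages $0,\dots,M$, together with coefficients $\theta_s$. The last component of stage $k$ is *room* $k$. It equals $\mu_{a^k}\otimes u$ and has coefficient $1$. Stage $0$ contains only room $0$.

- *Odd $k$.* Before the room come the components $\mu_a\otimes\nu_{\omega_k}$ with $a=a^{k-1}+(v_{k,1},\dots,v_{k,j},0,\dots,0)$, for $j=0,\dots,m$. Their coefficients are $(j+1)^6/T$.

- *Even $k$, of level $i$.* The components are $\mu_a\otimes u$, where $a$ follows a nearest-neighbour path in $\mathbb Z^D$ from $a^{k-1}$ (excluded) to $a^k$. The path first *writes*: in round $t=1,\dots,2^i$, it moves the entries of block $i$ one at a time from $(t-1)v_{k,j}$ to $tv_{k,j}$. It then *erases*: it moves the entries of the lower blocks monotonically to zero, in a fixed order. All components before the room have coefficient $1/(2D)$.

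Let $k(s)$ be the stage of $\pi_s$, and define
$$
W_s=\exp\Big(k(s)+\frac s{2D}\Big),\qquad \alpha_s=\theta_sW_s,\qquad \Pi=\sum_{s=0}^S\alpha_s\pi_s .
$$
Let $Q_k$ be the term $\alpha_s\pi_s$ of room $k$, and let $P_k$ be the sum of all terms of stage $k$. Both depend only on $\sigma_1,\dots,\sigma_k$.

A stage of level $i$ has at most $2^{i+1}m$ components. With $i=i(k)$, the stages $k^-+1,\dots,k$ therefore have at most $(i+2)2^im\le2^i\cdot2D$ components in total. It follows that
$$
\int Q_k\le e^{2^{i(k)+1}}\int Q_{k^-},\qquad\text{and hence}\qquad W_S\le e^{2M}. \tag{4.3}
$$

By (4.1), the coefficients preceding the room in an odd stage sum to at most $1$. Summing geometric series shows that these components have total mass at most $1.6W_S$. The same bound holds for the rooms, and also for the remaining components. Thus
$$
\int\Pi\le5W_S. \tag{4.4}
$$

### 4.3 The target and its properties

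For $1\le k\le M$, define a threshold and an *alarm set*:
$$
\Theta_k=\tfrac14Q_{k-1}+2^{-n-2}\sum_{j<k}Q_j,\qquad A_k=\{x:P_k(x)>e^{-340}\Theta_k(x)\}.
$$
For $0\le k\le M$, set
$$
U^{(k)}=-\log\Big(Q_0+\sum_{j=1}^k(P_j-\Theta_j)_+\Big).
$$
The hard potential is $U=U^{(M)}$, with target $p\propto e^{-U}$. The initial law is $q_0=Q_0$, which does not depend on the secrets.

**Lemma 4.1.** *For every choice of the secrets:*

*(i) $\Pi/2\le e^{-U}\le\Pi$, and $U$ is $510$-Lipschitz for $|\cdot|_\infty$, hence also for $|\cdot|$.*

*(ii) $\sup\log(q_0/p)\le2M+\log5\le2^{n+1}$, and $p(A_M)\ge1/10$.*

*(iii) If $x\notin A_j$ for all $j>k$, then $U=U^{(k)}$ on $x+[-1,1]^{D+3}$.*

*Proof.* **Part i:** We have $\sum_k\Theta_k\le\frac12\sum_jQ_j\le\Pi/2$, which gives the two bounds on $e^{-U}$.

Each $\log\pi_s$ is $170$-Lipschitz for $|\cdot|_\infty$, because $100\sum_jj^{-2}+3<170$. The same holds for the logarithm of any positive combination of components. Therefore, almost everywhere,
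$$
|\nabla e^{-U}|_1\le170\Big(\Pi+\sum_k\Theta_k\Big)\le510\,e^{-U}.
$$

**Part ii:** We have $e^{-U}\ge q_0$ and $\int e^{-U}\le5W_S\le5e^{2M}$, which gives the first claim. The function $(P_M-\Theta_M)_+$ vanishes outside $A_M$. Its integral is at least $W_S/2$, since $\int P_M\ge W_S$ and $\int\Theta_M\le W_S/2$. This gives the second claim.

**Part iii:** The function $\log(P_j/\Theta_j)$ is $340$-Lipschitz for $|\cdot|_\infty$. If $x\notin A_j$, then $P_j\le\Theta_j$ on the whole cube. ∎

The next lemma shows that doors are hard to find and that stages are very unlikely to be skipped.

**Lemma 4.2.** *There is a universal constant $C_1\ge1$ such that, for every fixed $x$:*

*(i) $\mathbb P(x\in A_k\mid\sigma_1,\dots,\sigma_{k-1})\le C_1/T$ for odd $k$;*

*(ii) $\mathbb P(x\in A_k\mid\sigma_1,\dots,\sigma_{k-2})\le2e^{-m/8}$ for $k\ge2$.*

*Proof.* All densities are evaluated at $x=(z,w)$. Call the sign $v_{k,j}$ *wrong* if $v_{k,j}z_{i(k)m+j}\le0$. The signs are wrong independently, each with probability at least $1/2$.

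**Part i:** Let $\Gamma_j=\exp(6j-100B_j)$, where $B_j$ counts the wrong signs among $v_{k,1},\dots,v_{k,j}$. By (4.2) and (4.3),
$$
\frac{P_k}{Q_{k-1}}\le e^{5-|w-\omega_k|_1/2}\sum_{j=0}^m(j+1)^6\Gamma_j+e^2\Gamma_m .
$$
We take moments of order $1/20$. Since $e^{0.3}(1+e^{-5})/2<0.7$,
$$
\mathbb E\Gamma_j^{1/20}\le0.7^j,\qquad \mathbb Ee^{-|w-\omega_k|_1/40}\le80^3/T .
$$
The map $t\mapsto t^{1/20}$ is subadditive, $v_k$ and $\omega_k$ are independent, and $0.7^m\le1/T$. Hence $\mathbb E(P_k/Q_{k-1})^{1/20}\le C/T$. On $A_k$ we have $P_k/Q_{k-1}>e^{-340}/4$, so Markov's inequality proves the claim.

**Part ii:** By Hoeffding's inequality, with probability at least $1-2e^{-m/8}$, each of $v_{k-1}$ and $v_k$ has at least $m/4$ wrong signs. Assume this, and put $Q^*=\max_{j<k}Q_j$.

By (4.2), a fully written block of level $i$ with that many wrong signs contributes a factor at most $e^{-19\cdot2^im}$ relative to a zero block. Comparing room $k-1$ with room $(k-1)^-$ and using (4.3), we obtain
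$$
Q_{k-1}\le e^{-17m}Q^* .
$$
We claim that every term of stage $k$ is at most $e^{-10m}Q^*$. There are three cases.

- If $k$ is odd, each term is at most $e^5(m+1)^6e^{6m}Q_{k-1}\le e^{7m}Q_{k-1}$.

- In writing round $t$ of an even stage, the entries of the new block have modulus $t-1$ or $t$. The weight is at most $e^{2t}$ times that of room $k-1$. The term is therefore at most $e^{2t+6tm-25(t-1)m}Q_{k-1}\le e^{7m}Q_{k-1}$.

- During erasure at level $i$, including at room $k$, the moduli of the entries in the lower blocks sum to at most $2^im$. By (4.2) and (4.3), the term is at most $\exp(2^{i+1}-19\cdot2^im+6\cdot2^im)Q_{k^-}\le e^{-10m}Q^*$.

Since $m\ge400n$, we conclude that
$$
P_k\le2^nm\,e^{-10m}Q^*\le e^{-340}2^{-n-2}Q^*\le e^{-340}\Theta_k .
$$
Thus $x\notin A_k$. ∎

We bound the Poincaré constant by decomposing the mixture, as in [16], and using a discrete Hardy inequality [17]. The passage from $\Pi$ to $p$ is the perturbation argument of Holley and Stroock [15].

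**Lemma 4.3.** *For every choice of the secrets, $C_P(p)\le C_2T$, where $C_2$ is universal.*

*Proof.* For $g\in C_c^\infty$, put
$$
g_s=\int g\,\pi_s,\qquad \mathcal E_s=\int|\nabla g|^2\pi_s,\qquad \Delta_s=g_s-g_{s-1}.
$$

**Step 1:** We show that, for $s\ge1$,
$$
W_s\Delta_s^2\le CT\,\theta_s'\,(\alpha_{s-1}\mathcal E_{s-1}+\alpha_s\mathcal E_s), \tag{4.5}
$$
with $\theta_s'$ defined below. Note that $W_s\le e^2W_{s-1}$. Consecutive components are related in one of three ways.

- One is a room, and the other is obtained by replacing $u$ with some $\nu_\omega$. By Lemma B.1(ii), $\Delta_s^2$ is at most $CT$ times the energy $\mathcal E$ of the room. Take $\theta_s'=1$.

- They lie in an odd stage and differ in coordinate $j\le m$. Lemma B.1(i) gives $\Delta_s^2\le Cj^4(\mathcal E_{s-1}+\mathcal E_s)$, and both coefficients are at least $j^6/T$. Take $\theta_s'=j^{-2}$.

- The component $\pi_s$ lies in an even stage. Lemma B.1(i) gives $\Delta_s^2\le CD^4(\mathcal E_{s-1}+\mathcal E_s)$, and both coefficients are at least $1/(2D)$. Since $4D^6\le T$, take $\theta_s'=1/(2D)$.

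**Step 2:** We have
$$
\sum_{r\le s}\theta_rW_r^{1/2}\le CW_s^{1/2},\qquad \sum_{r>s}\theta_r'W_r^{-1/2}\le CW_s^{-1/2}. \tag{4.6}
$$
Indeed, the coefficients equal to $1/(2D)$ are summed using the factor $e^{r/(2D)}$ in $W_r$. The other coefficients total at most $4$ in each stage, and they are summed using the factor $e^{k(r)}$.

By Cauchy–Schwarz and the second bound in (4.6),
$$
(g_s-g_S)^2\le CW_s^{-1/2}\sum_{r>s}\frac{W_r^{1/2}\Delta_r^2}{\theta_r'} .
$$
Multiply by $\alpha_s$ and sum over $s$. The first bound in (4.6), followed by (4.5), gives
$$
\sum_s\alpha_s(g_s-g_S)^2\le C\sum_r\frac{W_r\Delta_r^2}{\theta_r'}\le CT\sum_s\alpha_s\mathcal E_s .
$$

**Step 3:** Each $\pi_s$ is a product of Laplace densities of scale at most $\max\{D^2,\ell\}\le\sqrt T$. By (F2), $\operatorname{Var}_{\pi_s}g\le4T\mathcal E_s$. Therefore
$$
\int(g-g_S)^2\Pi=\sum_s\alpha_s\big(\operatorname{Var}_{\pi_s}g+(g_s-g_S)^2\big)\le CT\int|\nabla g|^2\Pi .
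$$
By Lemma 4.1(i), the same inequality holds for $e^{-U}$ with twice the constant. ∎

### 4.4 Counting queries

**Proposition 4.4.** *Suppose that a query at $x$ reveals $U$ on $x+[-1,1]^{D+3}$. Suppose also that, for every choice of the secrets, the output law $q$ of an algorithm satisfies $\mathsf{TV}(q,p)\le1/20$. Then, for some choice of the secrets, its expected number of queries is at least $c\,2^nT$.*

*Proof.* Set $N_0=\lfloor2^nT/(800C_1)\rfloor$. In Steps 1–3 we condition on the internal randomness of the algorithm, including its samples from $q_0$. This randomness is independent of the secrets. Count the output as one further query. Let the algorithm query the origin forever after it halts, or after it receives answers on which it is undefined.

**Step 1:** Consider a simulated run with a counter that starts at $0$. Suppose that $x$ is queried while the counter equals $k$. If $k<M$ and $x\in A_{k+1}$, increase the counter by one. Then answer using $U^{(k')}$, where $k'$ is the current value of the counter.

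Let $\mathcal R_k$ be the same simulation with the counter never allowed to exceed $k$. Its queries depend only on $\sigma_1,\dots,\sigma_k$. Every query that the full simulation makes with counter at most $k$ coincides with the corresponding query of $\mathcal R_k$.

**Step 2:** Call a query *early* if, for some $k\ge2$, it lies in $A_k$ and is made with counter at most $k-2$. Apply Lemma 4.2(ii) to the queries of $\mathcal R_{k-2}$. The probability that one of the first $N_0$ queries is early is at most
$$
2N_0Me^{-m/8}\le1/100 .
$$
If none is early, Lemma 4.1(iii) shows that the simulation and the true run agree on these queries. In that case, querying a point of $A_M$ forces the counter to reach $M$.

**Step 3:** Put $L_0=4N_0/2^n$. For odd $k$, let $E_k$ be the event that $A_k$ contains one of the first $\lfloor L_0\rfloor$ queries that $\mathcal R_{k-1}$ makes with counter $k-1$. By Lemma 4.2(i), $\mathbb P(E_k)\le C_1L_0/T$.

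If the counter reaches $M$ within $N_0$ queries, then at least half of the $2^{n-1}$ events $E_k$ occur. By Markov's inequality, this has probability at most $2C_1L_0/T\le1/100$.

**Step 4:** Now average over the secrets and the internal randomness. By Steps 2 and 3, the probability that the algorithm outputs a point of $A_M$ after fewer than $N_0$ queries is at most $1/50$. By Lemma 4.1(ii), its output lies in $A_M$ with probability at least $1/10-1/20$. It therefore makes at least $N_0$ queries with probability greater than $1/40$. ∎

### 4.5 Proof of Theorems 1.2(i) and 1.3

By scaling, assume that $G=512$. Choose $n\ge1$ with $2^{n+1}\le K<2^{n+2}$. By Lemma 4.1, the constructed instances are $G$-Lipschitz and satisfy $\mathsf{KL}(q_0\|p)\le K$.

**Step 1:** For Theorem 1.2(i), take $T=1/(100C_2\varepsilon^2)$, which is a constant multiple of $H$. The hypothesis on $K$ gives $n\le CT^{1/16}$, and hence $(2D)^7\le CT^{7/8}$. So (4.1) holds when $\varepsilon/G$ is small enough. Also $D+3\le C\log K\log(KG/\varepsilon)$.

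By Lemma 4.3 and (F3), every $\varepsilon$-stationary law is within total variation distance $1/20$ of $p$. A neighbourhood query reveals less than a query in Proposition 4.4. That proposition therefore gives the lower bound $cHK$ in dimension $D+3$.

**Step 2:** For larger $d$, multiply both $p$ and $q_0$ by a known density $p'(y)\propto\exp(-\sum_jj^{-2}|y_j|)$ in the additional coordinates. This increases the Lipschitz constant by less than $2$ and leaves the initial divergence unchanged.

Given an output law $q$, put $g=\sqrt{q/(p\otimes p')}$ and $\bar g=(\int g^2p'\,dy)^{1/2}$. Cauchy–Schwarz gives $|\nabla\bar g|^2\le\int|\nabla_xg|^2p'\,dy$. The first marginal of an $\varepsilon$-stationary law is therefore $\varepsilon$-stationary for $p$, and the lower bound persists.

**Step 3:** For the lower bound in Theorem 1.3, take $T=\kappa/(C_2G^2)$. Condition (4.1) holds as in Step 1, and Lemma 4.3 and Proposition 4.4 apply. For the upper bound, use Theorem 1.1(ii) with $\varepsilon^2=G^2/(100\kappa)$, followed by (F3). ∎

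**Remark 4.5.** The lower bound survives smoothing. Let $\xi$ have independent coordinates with a fixed smooth density supported in $[-1,1]$ and of finite Fisher information. With $G=512$ and $h=1/(100G)$, put $\bar U(x)=\mathbb EU(x+h\xi)$.

Then $|\bar U-U|\le1/100$, and one integration by parts gives $\|\nabla^2\bar U\|_{\rm op}\le CG/h$. A neighbourhood query for $\bar U$ can be answered by one query of Proposition 4.4. The normalized density changes by a factor at most $e^{1/50}$. This is absorbed by $C_2$, by the slack in the first bound of Lemma 4.1(ii), and by the slack in Step 4 of Proposition 4.4.

Thus Theorem 1.2(i) also holds for potentials that are both $G$-Lipschitz and $L$-smooth with $L=CG^2$. The resulting bound $\Omega(LK/\varepsilon^2)$ supplies, in this range of $K$, the dependence on $K$ asked for in [2].

## Appendix A. Related guarantees under global assumptions

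Non-smooth sampling has mainly been studied under convexity or a functional inequality. Gopi, Lee and Liu [8] use function values to sample convex Lipschitz potentials with a strongly convex regularizer. Total variation guarantees for non-convex Lipschitz potentials under a Poincaré inequality appear in [1, Corollary 10] and, for the proximal sampler, in [18, 19]. The contribution of Theorem 1.3 is the matching lower bound, including its linear dependence on the initial divergence.

For smooth potentials, [20] gives samplers with subpolynomial dimension dependence beyond log-concavity, and [21] studies lower bounds under a log-Sobolev inequality. Guarantees in total variation do not imply Theorem 1.1, since a law arbitrarily close to $p$ can have infinite relative Fisher information.

## Appendix B. Supporting lemma for Section 4

**Lemma B.1.** *Let $g\in C_c^\infty(\mathbb R^{D+3})$.*

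*(i) Suppose that $a,a'\in\mathbb Z^D$ differ only in coordinate $j$, and by one. Let $\pi=\mu_a\otimes\nu$ and $\pi'=\mu_{a'}\otimes\nu$, for any density $\nu$ on $\mathbb R^3$. Then*
$$
\Big(\int g\pi-\int g\pi'\Big)^2\le Cj^4\int|\nabla g|^2(\pi+\pi').
$$

*(ii) Let $\pi=\mu_a\otimes u$ and $\pi'=\mu_a\otimes\nu_\omega$ with $\omega\in[0,\ell]^3$. Then*
$$
\Big(\int g\pi-\int g\pi'\Big)^2\le CT\int|\nabla g|^2\pi .
$$

*Proof.* **Part i:** By symmetry, assume that $|a_j'|>|a_j|$. Then $\pi'\le e^{100}\pi$. This follows from (4.2) if $a_j=0$, and from translation by one unit otherwise.

Let $h(z_j)$ be the average of $g$ over the other coordinates, whose law is the same under $\pi$ and $\pi'$. Jensen's inequality and the one-dimensional case of (F2) give
$$
(\mathbb E_{\pi'}h-\mathbb E_\pi h)^2\le e^{100}\operatorname{Var}_\pi h\le4e^{100}j^4\int|\partial_jg|^2\pi .
$$

**Part ii:** Let $h(w)=\int g(z,w)\mu_a(z)\,dz$ and $E=\int|\nabla h|^2u\le\int|\nabla g|^2\pi$. Let $\xi\sim\nu_0$. Then $\mathbb E|\xi|^2=6$, $\omega+\xi\sim\nu_\omega$ and $\ell\xi\sim u$.

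For $\omega'\in[0,\ell]^3$ and $1\le s\le\ell$, the density of $\omega'+s\xi$ is at most
$$
(2s)^{-3}e^{-|w-\omega'|_1/\ell}\le e^3Ts^{-3}u(w).
$$
By Cauchy–Schwarz, for $1\le s\le\ell$ and $0\le t\le1$,
$$
\Big|\frac d{ds}\mathbb Eh(\omega+s\xi)\Big|\le\sqrt{6e^3TE}\;s^{-3/2},\qquad
\Big|\frac d{dt}\mathbb Eh(t\omega+\ell\xi)\Big|\le\ell\sqrt{3e^3E}.
$$
Integrating both bounds proves the claim, because $\int_1^\infty s^{-3/2}ds=2$ and $\ell\le\sqrt T$. ∎

## Appendix C. Proof of Theorem 1.2(ii)

Scale so that $G=3$. If $c$ is small enough, then $\varepsilon\le1/10$ and $K$ is large. By Step 2 of Section 4.5, it suffices to treat $d=\lfloor K/10\rfloor$.

Let $x_0$ be uniform on the sphere of radius $10d$. Take $U(x)=|x-x_0|$ and $q_0\propto e^{-|x|}$. Then $\log(q_0/p)\le10d\le K$.

**Step 1:** Put $r=|x-x_0|$ and $\phi=(x-x_0)/\max\{r,2d\}$. This vector field is Lipschitz, with $|\phi|\le1$ and $\operatorname{div}\phi\le d/\max\{r,2d\}$. If $q$ is $\varepsilon$-stationary, integration by parts with a cutoff gives
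$$
\mathbb E_q\frac{r-d}{\max\{r,2d\}}\le\mathbb E_q[\nabla U\cdot\phi-\operatorname{div}\phi]=\int\phi\cdot\nabla(q/p)\,p\le\sqrt{\mathsf{FI}(q\|p)}\le\frac1{10}.
$$
The integrand on the left is always at least $-1/2$, and it is at least $4/5$ when $r\ge5d$. Hence the output lies within distance $5d$ of $x_0$ with probability at least $1/2$. On this event, the projection of $x_0$ onto the span of the output has squared norm at least $\frac34|x_0|^2$.

**Step 2:** Since $|x_0|$ is known, a value query at $x$ reveals only $\langle x,x_0\rangle$. Let $N_0=\lfloor d/8\rfloor$, and count the output as a query. Orthonormalize the first $N_0$ queries, adding arbitrary directions when needed.

Given the earlier inner products, the remaining part of $x_0$ is rotationally invariant in the orthogonal complement of the earlier directions. The $N_0$ inner products therefore have the same law as $N_0$ fixed coordinates of $x_0$. So the squared projection of $x_0$ onto the span of the queries has mean at most $|x_0|^2/8$.

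By Markov's inequality, the event in Step 1 occurs after fewer than $N_0$ queries with probability at most $1/6$. The expected number of queries is thus at least $N_0/3\ge cK$. Finally, $K>\exp(H^{1/16})$ gives $H<\log^{16}K$. ∎
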